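# Small Maximum Likelihood with a Supplied Reversible Generator: Nearly Linear Hardness of Approximation on Thirteen States

Claude

*Autonomous unpublished manuscript*

## Abstract

Small Maximum Likelihood asks for branch durations that minimize the negative log likelihood of an alignment on a given tree with $n$ leaves. Foroughmand-Araabi and Goliaei gave an approximation scheme for symmetric substitution models, but only the factor $n+\varepsilon$ when a time-reversible generator is part of the input. We show that this factor is nearly optimal. For every fixed number $k\ge13$ of states, approximation within $n^{1-\varepsilon}$ is NP-hard, and the Exponential Time Hypothesis excludes a polynomial-time factor $n/(\log n)^{1+\varepsilon}$. We also give a polynomial-time algorithm with factor $O(n\log\log n/\log n)$ for every fixed $k$. Four states already exclude an approximation scheme unless $P=NP$. When the number of states is unrestricted, the $n^{1-\varepsilon}$ hardness extends to topology search. All results hold for both marginal and ancestral likelihood. The hard generators depend on the instance and have highly nonuniform stationary distributions.

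## 1. Introduction

A likelihood model for a phylogeny consists of a tree, a substitution process, and a duration for each branch. Fitting the durations on a given tree is called **Small Maximum Likelihood** (Small ML). Pruning evaluates the likelihood of any proposed durations [2], so the difficulty lies in choosing them.

Foroughmand-Araabi and Goliaei [1] proved that Small ML has a polynomial-time approximation scheme (PTAS) in symmetric models with a fixed alphabet. They also considered the **general time-reversible model**, in which the input contains an arbitrary irreducible reversible generator $Q$. There they obtained the factor $n+\varepsilon$ by making all pendant branches so long that the leaves are almost independent [1, Proposition 11]. That solution does not depend on the alignment. We ask how much better an efficient algorithm can do.

We study two objectives. The **marginal loss** $L$ is the negative log likelihood with the ancestral states summed out. The **ancestral loss** $J$ uses the most probable ancestral states instead. Both include the root probability. Throughout, $Q$ is part of the input, $k$ is its number of states, and $N$ is the input length.

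### 1.1. Main results

**Theorem 1 (Approximation below $n$).** For every integer $1\le s\le n$, a deterministic algorithm returns rational durations that approximate the chosen loss, $L$ or $J$, within $O(n/s)$. Its running time is $(ks)^{O(s)}N^{O(1)}$. The same holds when the topology is also optimized. For fixed $k$, this gives the factor $O(n\log\log n/\log n)$ in polynomial time.

Our main result shows that this logarithmic saving is essentially all that is possible.

**Theorem 2 (Nearly linear hardness).** Fix $k\ge13$ and $\varepsilon>0$. On a given tree, the following hold for both $L$ and $J$.

1. Approximation within $n^{1-\varepsilon}$ is NP-hard.
2. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm achieves the factor $n/(\log n)^{1+\varepsilon}$.
3. Approximation within any constant is NP-hard even if the numerators and denominators of $Q$ are written in unary.

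Theorem 2 covers the amino-acid and codon alphabets. Its reduction is deterministic and works for any tree shape, including caterpillars and balanced trees. For the nucleotide alphabet we prove a constant gap.

**Theorem 3 (Four states).** There is a constant $c>0$ such that, for every fixed $k\ge4$, approximating $L$ or $J$ on a given tree within $1+c$ is NP-hard, even if $Q$ is written in unary.

**Theorem 4 (Topology search).** If $k$ is unrestricted, then for every $\varepsilon>0$ it is NP-hard to approximate the infimum of $L$ or $J$ over topologies and durations within $n^{1-\varepsilon}$.

### 1.2. Related work and approximation landscape

Table 1 compares these results with the earlier bounds.

**Table 1. Approximation of the marginal loss with a supplied reversible generator.**

| Problem | Earlier bounds | This paper: algorithm | This paper: hardness |
|---|---|---|---|
| Given tree, fixed $k\ge13$ | $n+\varepsilon$ [1] | $O(n\log\log n/\log n)$ | $n^{1-\varepsilon}$; under ETH, $n/(\log n)^{1+\varepsilon}$ |
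| Given tree, $4\le k\le12$ | $n+\varepsilon$ [1] | $O(n\log\log n/\log n)$ | $1+c$ |
| Topology search, unrestricted $k$ | $n+\varepsilon$ [1]; exact NP-hardness [4, 5] | $\varepsilon n+O(1)$ | $n^{1-\varepsilon}$ |

To our knowledge, the strongest earlier lower bound on a given tree is that of [1]. It excludes a fully polynomial approximation scheme unless $RP=NP$, for model classes containing the symmetric two-state generator. Elias and Tuller [3] gave a PTAS for the ancestral loss in symmetric models.

Topology search is NP-hard for marginal likelihood [4, 5] and ancestral likelihood [6]. Constant gaps are known for the marginal loss with its root term removed [4] and for the ancestral loss [1, Corollary 12].

For the ancestral loss under reversible processes, [1, Appendix C.6] gives the factor $n-1$ using edge-cost oracles. A factor $2\log_2n$ for topology search is stated in [7, Theorem 3] and listed in [1]. That statement conflicts with Theorem 4. Appendix B resolves the conflict with two-state instances on which the algorithm of [7] has ratio $\Omega(n)$.

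Several of our tools come from earlier work. Solving small pieces exhaustively to save a logarithmic factor is a standard device [8], and we separate the pieces with the long branches of [1]. Lemma 6 uses the loop-erasure idea that Norris, Peres, and Zhai [9] apply to hitting times. Theorem 4 uses the local assignments of Feige et al. [14] and Zuckerman's amplification of a PCP gap [15].

### 1.3. Proof overview

The algorithm divides the tree into blocks with $O(s)$ leaves. The optimal loss of each block is at most that of the whole tree. We construct a list of durations, of size polynomial in $k$, $s$, and $\log N$, on which exhaustive search solves each block within a constant factor.

The main reduction represents a true literal by a long branch and a false literal by a short one. A slow transition penalizes short branches. A short-lived state penalizes long branches, unless a slowly decaying state replenishes it. The hidden ancestral state selects which leaf must meet the requirement, so one site expresses a disjunction.

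We place $r$ copies of a formula on the tree. If the formula is satisfiable, each site pays once for a rare ancestral state that serves all copies. Otherwise, every copy pays a comparable amount at many sites. The gap is therefore $\Omega(r)$, and $r$ can be nearly $n$.

Topology search could defeat this construction by regrouping the leaves. For Theorem 4, each duration instead encodes an assignment to logarithmically many clauses. An unsatisfiable formula then makes every large set of leaves inconsistent.

## 2. Model and notation

Let $T$ be a rooted binary tree with root $\rho$ and $n\ge2$ leaves. The alignment is an explicit list of leaf patterns $z^{(1)},\ldots,z^{(M)}$. The generator $Q$ is rational, irreducible, and reversible, with stationary distribution $\pi$. Write $K_t=e^{tQ}$.

Each edge has a duration $t_e\ge0$, used at all sites. At one site, the random labeling $X$ takes the value $x$ with probability
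$$
w(x)=\pi(x_\rho)\prod_{uv}K_{t_{uv}}(x_u,x_v).
$$
Let $P(z)$ be the sum of $w(x)$ over labelings that extend $z$, and let $P^{\max}(z)$ be the maximum. The losses are $L=-\sum_i\ln P(z^{(i)})$ and $J=-\sum_i\ln P^{\max}(z^{(i)})$, with infima $L^\star$ and $J^\star$. Counting labelings gives
$$
L\le J\le L+Mn\ln k. \tag{1}
$$
Each reduction bounds $J^\star$ from above on YES instances and $L^\star$ from below on NO instances. It therefore proves the gap for both losses. Appendix A explains how to evaluate a returned solution.

The semigroup identity gives
$$
K_{t+t'}(x,z)\ge K_t(x,y)K_{t'}(y,z), \tag{2}
$$
$$
\min_yK_h(y,z)\le K_t(x,z)\le\max_yK_h(y,z)\qquad(t\ge h). \tag{3}
$$
Suppose we delete jumps whose total rate out of each state is at most $\zeta$. The kernel $K^0$ of the resulting **reduced chain** satisfies
$$
e^{-\zeta t}K^0_t(x,z)\le K_t(x,z)\le K^0_t(x,z)+\zeta t. \tag{4}
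$$
To see this, drive the deleted jumps by an independent Poisson clock of rate $\zeta$. The two chains agree until it rings.

We specify generators by positive **weights** $\omega(x)$ and **listed jumps** $x\to y$. Each listed jump has a **reverse jump** of rate $Q_{yx}=Q_{xy}\omega(x)/\omega(y)$, and there are no other jumps. In our constructions every state has a path to a state $o$. Hence $Q$ is irreducible and reversible, with $\pi$ proportional to $\omega$. The weights will sum to a number in $[1,2]$.

A **block** is a connected set of vertices of $T$. Its **top** is its vertex closest to the root, and its leaves are the leaves of $T$ that it contains. For such a leaf $v$, let $d_v$ be the total duration from the top to $v$. Define
$$
\Phi_B(z)=\max_x\Pr\{X_v=z_v\text{ for all leaves }v\text{ of }B\mid X_{\mathrm{top}(B)}=x\}.
$$

**Lemma 5 (Blocks).** For $1\le s\le n$, one can partition $T$ in polynomial time into blocks with at most $2s$ leaves, so that all blocks except possibly the root block have at least $s$ leaves. At least $\lfloor n/(2s)\rfloor$ blocks then have $s$ or more leaves. For any family of disjoint blocks containing leaves,
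$$
P(z)\le\prod_B\Phi_B(z),\qquad
\Phi_B(z)\le\max_x\ \min_{v\text{ leaf of }B}K_{d_v}(x,z_v). \tag{5}
$$

**Proof.** Work upward from the leaves, and detach the remaining subtree of a vertex once it has at least $s$ leaves. Each undetached child contributes fewer than $s$ leaves, which gives the size bounds and the count.

For (5), order the blocks by the depths of their tops. No earlier block contains a descendant of the top of a later block $B$. By the Markov property, the probability of the observations in $B$, conditional on those in earlier blocks, is at most $\Phi_B(z)$. The second inequality keeps only one observation. $\square$

## 3. An approximation below the factor $n$

We first construct a fine grid of durations and thin it to a short list. We then bound the effect of rounding within a block.

### 3.1. Rescaling time

**Lemma 6 (Time scaling).** For all states $x,z$, the function $t^{-(k-1)}K_t(x,z)$ is nonincreasing for $t>0$.

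**Proof.** Let $K^A$ be the kernel of the chain killed on leaving a set $A$ of states. We prove by induction on $|A|$ that $t^{-(|A|-1)}K^A_t(x,z)$ is nonincreasing.

By reversibility and the spectral theorem, $K^A_t(x,x)$ is a nonnegative combination of functions $e^{-\lambda t}$ with $\lambda\ge0$. This settles the case $x=z$. For $x\ne z$, decomposition at the last exit from $x$ gives
$$
K^A_t(x,z)=t\sum_{y\in A\setminus\{x\}}Q_{xy}\int_0^1K^A_{ut}(x,x)\,K^{A\setminus\{x\}}_{(1-u)t}(y,z)\,du.
$$
The first factor in the integral is nonincreasing in $t$. By induction, so is the second after division by $t^{|A|-2}$. $\square$

### 3.2. A short list of durations

Let $q=\max_x|Q_{xx}|$, let $q_{\min}$ be the smallest positive rate, and let $\pi_{\min}=\min_x\pi(x)$. Set
$$
\eta=\frac1{32Mn},\qquad
\gamma=\frac1{2s\lceil\log_2(2Mk)\rceil},\qquad
h_0=\frac\eta q,\qquad
h_1=\frac{k}{\eta\pi_{\min}^2q_{\min}}.
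$$
The proof of [1, Proposition 11] shows that $|K_t(x,z)/\pi(z)-1|\le\pi_{\min}^{-1}\exp(-t\pi_{\min}q_{\min}/k)$. Consequently,
$$
|K_t(x,z)/\pi(z)-1|\le\eta\qquad(t\ge h_1). \tag{6}
$$
Write $c_t(x,z)=-\ln K_t(x,z)$.

**Lemma 7 (Short list).** One can compute in polynomial time a set $\mathcal G$ of $O(k^3s\log^2N)$ rational durations with the following property. For every $t\ge0$, some $t'\in\mathcal G$ satisfies
$$
c_{t'}(x,z)\le(1+\gamma)c_t(x,z)+8\eta\qquad\text{for all }x,z.
$$

**Proof.** Start with the grid $h_0(1+\eta/k)^j$, $j\ge0$, ending at its first point that is at least $h_1$. It has polynomial size.

Every $t$ can be replaced by a grid point while increasing each cost by at most $3\eta$. If $t<h_0$, use $h_0$, together with (2) and $K_{h_0-t}(z,z)\ge e^{-\eta}$. If $t\ge h_1$, use the last point and (6). Otherwise round down and apply Lemma 6.

Following a shortest sequence of jumps gives
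$$
K_{h_0}(x,z)\ge e^{-\eta}\frac{(q_{\min}h_0)^{k-1}}{(k-1)!}.
$$
By (3), all costs are therefore at most $N^{O(1)}$ for $t\ge h_0$. On this domain, $\phi_{xz}(t)=\ln(c_t(x,z)+\eta)$ ranges over an interval of length $O(\log N)$.

The derivative of $K_t(x,z)$ is a linear combination of at most $k-1$ real exponentials. It vanishes identically or has at most $k-2$ zeros. Each $\phi_{xz}$ thus has fewer than $k$ monotone pieces, and the total variations of these functions sum to $O(k^3\log N)$.

Compute all $\phi_{xz}$ on the grid to accuracy $\gamma/16$. Keep the first point. Scanning upward, keep a point whenever some computed value differs by more than $\gamma/4$ from its value at the last kept point. Consecutive kept points account for variation at least $\gamma/8$, which gives the size bound. Every grid point has a kept point whose true values all differ from its own by at most $\gamma/2$. Since $e^{\gamma/2}\le1+\gamma$, the two replacements give $c_{t'}\le(1+\gamma)(c_t+4\eta)$. $\square$

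### 3.3. Rounding on a small tree

**Lemma 8 (Rounding).** Consider a binary tree on a nonempty set of at most $2s$ observed leaves. Replacing its durations as in Lemma 7 gives losses $L'\le4L+2$ and $J'\le4J+2$.

**Proof.** We may assume that the losses are finite. There are fewer than $4s$ edges, so each labeling has new probability at least $e^{-1/M}w(x)^{1+\gamma}$. This proves the claim for $J$.

Let $L_i$ be the marginal loss at site $i$, let $\nu_i$ be the posterior distribution of the labeling, and let $H$ denote entropy. Summing over compatible labelings and applying Jensen's inequality,
$$
\sum_xw(x)^{1+\gamma}
=e^{-(1+\gamma)L_i}\,\mathbb E_{\nu_i}[\nu_i(X)^\gamma]
\ge e^{-(1+\gamma)L_i-\gamma H(\nu_i)}.
$$
Hence $L'\le2L+1+\gamma\sum_iH(\nu_i)$.

Let $o$ be a most probable state under $\pi$. At every vertex $u$ we have $\nu_i(X_u\ne o)\le2L_i$. This is immediate if $L_i\ge1/2$. Otherwise it follows from
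$$
\nu_i(X_u\ne o)\le(1-\pi(o))e^{L_i},\qquad 1-\pi(o)\le-\ln\pi(o)\le L_i.
$$
Entropy is at most cross entropy. Compare with the distribution that puts mass $1-1/(2M)$ on $o$ and spreads the rest evenly. This gives
$$
H_{\nu_i}(X_u)\le1/M+2L_i\ln(2Mk).
$$
There are fewer than $2s$ internal vertices. Subadditivity yields $\gamma\sum_iH(\nu_i)\le1+2L$. $\square$

### 3.4. Approximation guarantee and running time

**Proof of Theorem 1.** Let $\mathrm{OPT}$ be the infimum of the chosen loss. If one state of stationary probability greater than $1/2$ fills the alignment, zero durations are optimal. Otherwise $\mathrm{OPT}\ge\ln2$.

Lemma 5 gives at most $2n/s$ blocks. For a block $B$, let $T_B$ be the subtree connecting its leaves, rooted at their lowest common ancestor, with nonbranching paths replaced by single edges. If $B$ has no leaves, let $T_B$ be one unobserved vertex.

Any durations on $T$ induce durations on $T_B$ by addition along paths. By stationarity, the resulting model is the marginal distribution on the vertices of $T_B$. Thus the optimal loss on $T_B$ is at most $\mathrm{OPT}$, for either objective. Enumerate all durations from $\mathcal G$ on $T_B$, evaluating each loss to accuracy $1/2$. By Lemma 8, the best candidate found has loss at most $4\,\mathrm{OPT}+3$.

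Put each chosen duration on one edge of the corresponding path in $B$. Give all other edges inside blocks duration zero, and give edges between blocks duration $h_1$. Labelings of the trees $T_B$ extend to $T$ by copying states along the zero edges. By (6), the extension has probability at least $(1-\eta)^{2n}$ times the product of their probabilities. The total loss is therefore at most
$$
\frac{2n}{s}(4\,\mathrm{OPT}+3)+1=O(n/s)\,\mathrm{OPT}.
$$

For topology search, divide the leaves arbitrarily into groups of between $s$ and $2s$ leaves. Enumerate also the $s^{O(s)}$ topologies on each group. If there are several groups, join the chosen trees through one leafless block. The same bounds apply.

The running time is $(ks\log N)^{O(s)}N^{O(1)}$. Separating the cases $\log N\le s^2$ and $\log N>s^2$ shows that this is $(ks)^{O(s)}N^{O(1)}$. For fixed $k$, take $s=\Theta(\log n/\log\log n)$. $\square$

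## 4. Hardness on a given tree

We use the PCP theorem of nearly linear size, due to Dinur [10] and building on Ben-Sasson and Sudan [11]. It gives a constant $\kappa>0$ and a polynomial-time map from 3-CNF formulas with $m_0$ clauses to 3-CNF formulas with $m\le m_0(\log m_0)^{O(1)}$ clauses, each on three distinct variables. A satisfiable formula remains satisfiable (YES). An unsatisfiable formula becomes one for which every assignment falsifies at least $\kappa m$ clauses (NO).

### 4.1. The generator

For integers $n\ge r\ge16$, put $\tau=n^r$ and $\delta=\tau^{-r}$. Table 2 defines the generator. We call the states $p_j$ and $f_j$ **sources**.

**Table 2. The thirteen-state generator.**

| State | Weight | Listed jumps |
|---|---|---|
| $o$ | $1$ | none |
| $a_j$, $j=1,2,3$ | $1/n$ | to $o$ at rate $1/\tau$ |
| $p_j$, $j=1,2,3$ | $\tau^{-3}$ | to $o$ at rate $n$; to each $a_i$ with $i\ne j$ at rate $1$ |
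| $b_j$, $j=1,2$ | $\delta$ | to $o$ at rate $1$ |
| $g_j$, $j=1,2$ | $\delta^2$ | to $b_j$ at rate $1/\tau$ |
| $f_j$, $j=1,2$ | $\delta^3$ | to $o$ at rate $n$; to each of $b_j$ and $g_{3-j}$ at rate $1$ |

If $k>13$, add states of weight $\delta/k$, each jumping to $o$ at rate $1$. Call the states of weight at most $\delta$ **rare**.

The reverse jump $o\to a_j$ has rate $1/(n\tau)$, and each reverse jump into $p_j$ has rate $n\tau^{-3}$. From any state, the reverse jumps into rare states have total rate at most $4\delta$. All reverse jumps from a state together have rate at most $4/(n\tau)$.

**Lemma 9 (Transition estimates).** The following bounds hold with absolute implied constants. In (a)–(c), $t\in\{1,\tau\}$.

(a) Every source $y$ has $K_t(y,o)\ge1-7/n$.

(b) If $i\ne j$ or $t=\tau$, then $K_t(p_j,a_i)=\Omega(1/n)$.

(c) If $i\ne j$ or $t=1$, then $K_t(f_j,b_i)=\Omega(1/(n\tau))$.

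(d) For every state $x$, some $j\in\{1,2,3\}$ has $K_t(x,a_j)\le\tau^{-1/4}$ for all $t\le\sqrt\tau$.

(e) For every state $x$, some $j\in\{1,2\}$ has $K_t(x,b_j)\le\delta^{1/4}$ for all $t\ge\sqrt\tau$.

**Proof.** A source jumps before time $1/2$ with probability at least $1-1/n$. It chooses $o$ with probability $n/(n+2)$, and each other successor with probability $1/(n+2)$. The exit rate is at most $4/(n\tau)$ at $o$, at most $2/\tau$ at $a_i$ and $g_i$, and at most $2$ at $b_i$. Paths with one jump therefore prove (a), the case $i\ne j$ of (b), and the case $i=j$ of (c). The other cases follow from (2):
$$
\begin{aligned}
K_\tau(p_j,a_j)&\ge K_1(p_j,o)\,K_{\tau-1}(o,a_j)\ge\frac12\cdot\frac{\tau-1}{n\tau}\,e^{-2},\\
K_t(f_j,b_{3-j})&\ge K_{t-1/2}(f_j,g_{3-j})\,K_{1/2}(g_{3-j},b_{3-j})=\Omega(1/n)\cdot\Omega(1/\tau).
\end{aligned}
$$

For (d), delete every jump of rate less than $1$. These jumps have total rate at most $2/\tau$ from each state. In the reduced chain, no state reaches all three states $a_j$. For an unreachable $a_j$, inequality (4) gives $K_t(x,a_j)\le2\tau^{-1/2}\le\tau^{-1/4}$.

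For (e), delete only the reverse jumps into rare states. In this reduced chain, some $g_j$ is unreachable from $x$. To be at $b_j$ at time $t$, the chain must then have stayed in $\{f_j,b_j\}$ throughout. Both states jump to $o$ at rate at least $1$. Thus (4) gives
$$
K_t(x,b_j)\le e^{-\sqrt\tau}+4\delta\tau^2\qquad(\sqrt\tau\le t\le\tau^2).
$$
From any initial state, the reduced chain leaves the rare states permanently after at most three holding times, each of rate at least $1/\tau$. By (3) and (4),
$$
K_t(x,b_j)\le\max_yK_{\tau^2}(y,b_j)\le3e^{-\tau/3}+4\delta\tau^2\qquad(t\ge\tau^2).
$$
Since $\tau/3\ge\sqrt\tau\ge r^2\ln n=\ln(1/\delta)$, both bounds are at most $7\delta\tau^2\le\delta^{1/4}$. $\square$

### 4.2. From a formula to an alignment

Take a formula with $m$ clauses from the PCP theorem. It has at most $3m$ variables. Let $n=12mr$, and let $T$ be any rooted binary tree with $n$ leaves. Lemma 5 gives $r$ disjoint blocks with at least $6m$ leaves each. In every block, designate distinct leaves for the literals $\xi$ and $\neg\xi$ of all variables $\xi$.

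Each clause $l_1\vee l_2\vee l_3$ contributes $r+3$ sites.

* In its **clause site**, the leaves of $l_j$ show $a_j$ for $j=1,2,3$, in all $r$ blocks. This site is listed $r$ times.
* For each variable $\xi$ of the clause, there is one **consistency site**. In all $r$ blocks, the leaf of $\xi$ shows $b_1$ and the leaf of $\neg\xi$ shows $b_2$.

At each site, all remaining leaves show $o$. Put $U=r\ln\tau=\ln(1/\delta)$.

**Lemma 10 (Likelihood gap).** A YES instance has $J^\star=O(mU)$. A NO instance has $L^\star\ge\kappa rmU/4$.

**Proof.** Given a satisfying assignment, set all internal durations to zero. Give pendant duration $\tau$ to the leaves of true literals and duration $1$ to all other leaves.

At a clause site, choose a true literal $l_j$ and label every internal vertex $p_j$. By Lemma 9(a), the leaves showing $o$ contribute $O(1)$ in total. By part (b), the loss of the site is at most
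$$
\ln(2\tau^3)+O(1)+O(r\ln n)=O(\ln\tau).
$$
Its $r$ copies cost $O(U)$.

At a consistency site, let $b_j$ be the state shown by the false literal, and label every internal vertex $f_j$. Parts (a) and (c) bound the loss by
$$
\ln(2\delta^{-3})+O(1)+O(r\ln(n\tau))=O(U).
$$
This proves the first claim.

Now take a NO instance and arbitrary durations. Fix one of the $r$ blocks $B$, and call its leaf $v$ **long** if $d_v>\sqrt\tau$. Set $\xi$ to true exactly when the leaf of the positive literal $\xi$ is long. This assignment falsifies at least $\kappa m$ clauses. Consider one of them.

If none of its three literal leaves is long, Lemma 9(d) and (5) give $\Phi_B\le\tau^{-1/4}$ at each of the $r$ copies of its clause site.

Otherwise one of its false literals has a long leaf. That literal must be $\neg\xi$ with $\xi$ true, so the leaves of $\xi$ and $\neg\xi$ are both long. Lemma 9(e) gives $\Phi_B\le\delta^{1/4}$ at this clause's consistency site for $\xi$.

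In both cases, the values $-\ln\Phi_B$ sum to at least $U/4$ over the sites of the clause. By (5), we may add these contributions over clauses and blocks. $\square$

### 4.3. Choosing the number of blocks

**Proof of Theorem 2.** Lemma 10 gives a gap $\Omega(r)=\Omega(n/m)$. The rates have $O(r^2\log n)$ bits, so the construction takes time polynomial in $m$ and $r$.

For part 1, take $r=m^C$ with a sufficiently large constant $C$. The gap then exceeds $n^{1-\varepsilon}$ for large $m$.

For part 2, take
$$
r=2^{\lceil m^{1/(1+\varepsilon/2)}\rceil}.
$$
Then $(\log n)^{1+\varepsilon}/m\to\infty$, so the factor $n/(\log n)^{1+\varepsilon}$ separates YES from NO. A polynomial-time algorithm with this factor would decide the original formula in time $2^{o(m_0)}$. By the sparsification lemma [12], this contradicts ETH.

For part 3, take $r$ to be a sufficiently large constant. All numerators and denominators of $Q$ are then $n^{O(1)}$. $\square$

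### 4.4. Four states

**Proof of Theorem 3.** There are constants $\Delta$ and $0<\alpha<\beta$ for which the following problem is NP-hard [13]. Given a graph with $n_G$ vertices, $m$ edges, and maximum degree at most $\Delta$, decide whether its vertex-cover number is at most $\alpha n_G$ or at least $\beta n_G$.

Let $r$ be a large constant, $n=2n_Gr$, and $\tau=n^r$. We may assume that $e^{-n}\le1/\tau$. Use states $o,a,b_1,b_2$ with weights $1,1/n,1/\tau,1/\tau$. The listed jumps are $a\to o$ at rate $1/\tau$ and $b_j\to o$ at rate $1$. Any further states have weight $1/(k\tau)$ and jump to $o$ at rate $1$.

Reversibility gives $K_t(o,x)\le\omega(x)$. Every jump enters or leaves $o$, so stopping at the first visit to $o$ yields
$$
K_t(o,o)\ge1-\frac2n,\qquad
K_t(x,b_j)\le\frac1\tau+e^{-t}\,\mathbf 1[x=b_j]. \tag{7}
$$

In any binary tree with $n$ leaves, choose $r$ disjoint blocks, each with a designated leaf for every graph vertex. A graph edge $u_1u_2$ gives an **edge site**, at which all copies of $u_j$ show $b_j$. Each designated leaf gives a **price site**, at which that leaf shows $a$. All other entries are $o$.

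Suppose $S$ is a cover of size at most $\alpha n_G$. Set the internal durations to zero. Give copies of vertices in $S$ pendant duration $h=\lceil\ln n\rceil$, and give all other leaves duration $\tau$. For $t\in\{h,\tau\}$, inequalities (2) and (7) give
$$
K_t(b_j,o)\ge1-3/n,\qquad
K_t(b_j,b_{3-j})\ge K_{t-1}(b_j,o)K_1(o,b_{3-j})=\Omega(1/\tau).
$$
Paths with at most one jump give $K_h(b_j,b_j)\ge e^{-h}$ and $K_t(o,a)\ge e^{-4}t/(n\tau)$.

At an edge site with $u_j\in S$, label all ancestors $b_j$. The loss is at most $r\ln\tau+O(\ln\tau)$. At a price site, label all ancestors $o$. The loss is $O(\ln n)$, plus at most $\ln\tau$ if the vertex belongs to $S$. Hence
$$
J^\star\le r(m+\alpha n_G)\ln\tau+O((m+n_G)\ln\tau). \tag{8}
$$

Conversely, suppose every cover has size at least $\beta n_G$. Take arbitrary durations and fix a block $B$. Let $S$ be the set of graph vertices whose leaves $v$ in $B$ have $d_v\le n$. If $S$ leaves $m'$ edges uncovered, then $|S|+m'\ge\beta n_G$.

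Every edge site has $\Phi_B\le1/\tau$ by (5) and (7). For an uncovered edge, we claim that $\Phi_B\le5/\tau^2$. Fix the top state $x$, and split according to the state at the lowest common ancestor of the two leaves. States other than $b_1,b_2$ contribute at most $1/\tau^2$ in total. By (2) and (7), the state $b_j$ contributes at most $K_{d_{u_j}}(x,b_j)/\tau\le2/\tau^2$. This proves the claim.

If $|S|\ge2$, the leaf of each vertex in $S$ lies at distance $d\le2n$ from another such leaf. By reversibility, its price site has probability at most $\pi(a)K_d(a,o)\le2/\tau$. Thus at least $|S|-1$ price sites of the block obey this bound. Adding the contributions of all blocks gives
$$
L^\star\ge r(m+\beta n_G-1)\ln(\tau/5). \tag{9}
$$
Since $m\le\Delta n_G/2$, the bounds (8) and (9) are separated by a constant factor for sufficiently large constant $r$ and large $n_G$. All numbers defining $Q$ have polynomial magnitude. $\square$

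## 5. Hardness of topology search

### 5.1. Labels and tracks

Fix $0<\varepsilon<1$ and put $\sigma=\varepsilon/2$. Take a formula from the PCP theorem. Repeat clauses so that $m$ is a sufficiently large power of two. In a NO instance, every assignment still falsifies at least $\kappa m/2$ clauses.

We use Zuckerman's extractor [15]. For fixed $\sigma,\kappa>0$ and large $d$, it is a polynomial-time map
$$
\operatorname{Ext}:\{0,1\}^d\times\{1,\ldots,D\}\to\{0,1\}^{\lfloor\sigma d/2\rfloor},\qquad D=O(d).
$$
If its first argument is uniform on a set of size at least $2^{\sigma d}$, and its second is independent and uniform, the output is within total variation distance $\kappa/4$ of uniform.

Take $d=\lceil(2/\sigma)\log_2m\rceil$ and $n=2^d$. Identify the first arguments with leaves and the outputs with clauses. Assign to leaf $v$ the clauses $\operatorname{Ext}(v,1),\ldots,\operatorname{Ext}(v,D)$. Any $n^\sigma$ or more leaves together receive at least $(1-\kappa/4)m$ clauses.

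A **label** of $v$ is an assignment to the variables of its clauses that satisfies those clauses. Number its labels by distinct integers in $\{1,\ldots,A\}$, where $A=8^D=n^{O(1)}$. A label **allows** $\xi=b$ unless it assigns $1-b$ to $\xi$.

The alignment has one site for each variable, so $M\le3m\le3n^{\sigma/2}$. At site $\xi$, leaf $v$ shows its own **target** state $z_{v\xi}$. Set
$$
\ell=(nA)^2,\qquad\delta=4^{-\ell},\qquad R=2nMA.
$$
The generator has the following states and listed jumps.

* The state $o$ has weight $1$. Each target has weight $\delta$ and jumps to $o$ at rate $1$.
* Whenever label $a$ of $v$ allows $\xi=b$, there is a **track** $(v,\xi,a,b)$ of $\ell$ states. Its $j$th state has weight $4^j\delta^3$. Each state jumps to the next, and the last jumps to $z_{v\xi}$, at rate $\lambda_a=256^{-a}$.
* Two sources $y_0,y_1$ have weight $\delta^4$. The source $y_b$ jumps to the first state of every track $(v,\xi,a,b)$ at rate $1/R$. It jumps to $o$ at the rate that makes its total exit rate $1$.

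The number of states and all bit lengths are polynomial in $n$. Call the targets and track states indexed by $v$ **private to $v$**. Put $\theta_a=256^a\ell$ and $I_a=[\theta_a/8,16\theta_a)$. These intervals are pairwise disjoint.

**Lemma 11 (Durations encode labels).** For large $n$, the following hold.

(a) There are durations $t_1,\ldots,t_A$ such that $K_{t_a}(y_b,z_{v\xi})\ge e^{-\ell/n}$ whenever label $a$ of $v$ allows $\xi=b$.

(b) Suppose $K_t(x,z_{v\xi})\ge e^{-\ell/2}$. Then either $x$ is private to $v$, or $x=y_b$ and $t\in I_a$ for a label $a$ of $v$ that allows $\xi=b$.

**Proof.** Reverse jumps between states of a track have rate $\lambda_a/4$. Delete all other reverse jumps, each of which has rate at most $\delta$. With $t_{\max}=16\theta_A$, we have $k\delta t_{\max}\le e^{-\ell}$, so (4) controls the error up to time $t_{\max}$.

In the reduced chain, let $S_a$ be the time needed to cross a track with label $a$. A crossing requires at least $\ell$ forward jumps. Hence
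$$
\Pr\{S_a\le\theta_a/8\}\le\frac{(\ell/8)^\ell}{\ell!}\le(e/8)^\ell\le e^{-\ell}.
$$
For the upper tail, let $F$ equal $2^{-j}$ at the $j$th state and zero after the track. Its drift is at most $-\lambda_aF/4$. Starting anywhere on the track, we therefore have
$$
\Pr\{S_a>8\theta_a\}\le2^\ell e^{-2\ell}\le e^{-\ell}.
$$

Start the reduced chain at a source, and condition on entering a track with label $a$. Let $\psi_a(t)$ be the probability of occupying its target at time $t$. This function depends only on $a$, because the holding times at the source and target are exponential with rate $1$. Each of these exceeds $4\theta_a$ with probability at most $e^{-\ell}$. Thus
$$
\psi_a(t)\le3e^{-\ell}\qquad(t\notin I_a). \tag{10}
$$

With probability at least $1/4$, the target is reached by time $12\theta_a$ and then occupied for at least one unit of time. Hence some $t_a\le t_{\max}$ has $\psi_a(t_a)\ge1/(4t_{\max})$. Each track is entered with probability $1/R$, so (4) gives
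$$
K_{t_a}(y_b,z_{v\xi})\ge\frac1{8Rt_{\max}}.
$$
Since $\ln(8Rt_{\max})=O(A+\ln n)$ and $\ell/n=nA^2$, this proves (a).

The same tail bounds give $K^0_{t_{\max}}(y,z_{v\xi})\le3e^{-\ell}$ for every state $y$. By (3) and (4), the hypothesis of (b) forces $t<t_{\max}$. Applying (4) again gives $K^0_t(x,z_{v\xi})>3e^{-\ell}$. In the reduced chain, only sources and states private to $v$ can reach this target. For a source, (10) gives the required label. $\square$

### 5.2. Extracting an assignment from a tree

**Proof of Theorem 4.** Suppose the formula is satisfiable. On any topology, set the internal durations to zero. Give leaf $v$ duration $t_a$, where $a$ is the label obtained by restricting a fixed satisfying assignment. At site $\xi$, label all ancestors $y_b$, where $b$ is the value of $\xi$. Lemma 11(a) gives
$$
J^\star\le M\bigl(\ln(2\delta^{-4})+\ell\bigr)\le7M\ell. \tag{11}
$$

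For a NO instance, take any topology and durations with finite $J$, together with maximizing labelings. Define the cost of an edge as its negative log transition probability, summed over the sites. These costs total at most $J$.

For each vertex, add the costs on its path from the root. Divide the real line into half-open intervals of length $\ell/2$ with a uniformly random shift. Cut each edge whose endpoints fall in different intervals. The expected number of cuts is at most $2J/\ell$. Some shift therefore gives at most $1+2J/\ell$ blocks, and every path from the top of a block to one of its leaves costs less than $\ell/2$.

Suppose a block has at least $n^\sigma$ leaves, and let $x_\xi$ be its top state at site $\xi$. By (2),
$$
K_{d_v}(x_\xi,z_{v\xi})\ge e^{-\ell/2}
$$
for every leaf $v$ of the block and every $\xi$. No state is private to two leaves. Lemma 11(b) therefore shows that $x_\xi=y_{b(\xi)}$ for some bit $b(\xi)$.

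Each $d_v$ lies in only one interval $I_a$, so a single label of $v$ allows all the values $b(\xi)$. The assignment $b$ thus satisfies the clauses of every leaf in the block. There are at least $(1-\kappa/4)m$ such clauses, a contradiction.

It follows that $1+2J/\ell\ge n^{1-\sigma}$. Since $n\ln k\le\ell$, inequality (1) gives
$$
L^\star\ge\frac\ell2\bigl(n^{1-\sigma}-1\bigr)-M\ell.
$$
The ratio of this bound to (11) is $\Omega(n^{1-3\sigma/2})$, which exceeds $n^{1-\varepsilon}$ for large $n$. $\square$

## 6. Discussion

Under ETH, Theorems 1 and 2 determine the best polynomial-time factor on a given tree up to $(\log n)^{o(1)}$, for every fixed $k\ge13$. The lower bounds also apply to the rate-mixture class of [1], since that class permits a single category.

Smaller alphabets remain less well understood. For $4\le k\le12$ we have excluded a PTAS, but not a constant factor. Our reductions do not cover $k=2,3$. We also do not determine the best factor for topology search with fixed $k$.

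The hard generators contain states whose stationary probabilities tend to zero as the instance grows. The results therefore give no lower bound for one fixed generator, or for the strict two-state clock in [1]. They show that an approximation scheme for reversible models on four or more states must restrict the generator, unless $P=NP$, and that polynomially bounded rate ratios are not a sufficient restriction.

## AI-use disclosure

An AI system, Claude, produced the results, proofs, and text of this manuscript.

## Appendix A. Arithmetic

Let $t>0$ be rational with polynomial bit length. Choose a polynomially bounded $j$ with $qt2^{-j}\le1$. Approximate $K_{t2^{-j}}$ by its Taylor series and square it $j$ times, rounding after each step. The exact matrices are stochastic. While the error in the maximum row-sum norm is at most one, each squaring at most triples it, apart from rounding. Polynomially many bits therefore give any prescribed error $2^{-N^{O(1)}}$.

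The path bound in Lemma 7, applied at time $\min\{t,h_0\}$, and (3) show that all entries of $K_t$ are at least $2^{-N^{O(1)}}$. The approximation thus has exponentially small relative error. Zero durations are handled exactly.

Pruning uses only sums, products, and maxima of nonnegative numbers. It consequently detects infinite losses and evaluates finite ones to inverse-polynomial additive accuracy in polynomial time. The same accuracy is available for the functions $\phi_{xz}$ of Lemma 7.

## Appendix B. Reconstruction from observed sequences

Algorithm 1 of [7] returns a spanning tree whose vertices are the observed sequences. The following example applies to every method with such an output.

**Proposition 12 (Linear loss from observed ancestors).** For every $n=2^d-1\ge3$, there is a two-state instance in which every reconstruction whose vertices all carry observed sequences has loss at least $\frac{\ln2}{8}(n-1)J^\star$.

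**Proof.** Let $Q_{10}=1$ and $Q_{01}=2^{-n}$. Index the $M=2^d$ sites by $i\in\mathbb F_2^d$ and the leaves by nonzero $v\in\mathbb F_2^d$. Put $z_v^{(i)}=\langle v,i\rangle$.

Label every ancestor with the all-one sequence. Use internal duration zero and pendant duration one. Since $\pi(1)\ge2^{-n-1}$ and both $K_1(1,0)$ and $K_1(1,1)$ are at least $e^{-1}$,
$$
J^\star\le M\bigl((n+1)\ln2+n\bigr)\le2Mn.
$$

If all vertices carry observed sequences, at least $n-1$ edges join different sequences. Distinct nonzero vectors over $\mathbb F_2$ are linearly independent, so each such edge has exactly $M/4$ changes from $0$ to $1$. For all $t$, we have $K_t(0,1)\le2^{-n}$. The loss is therefore at least $(n-1)(M/4)\,n\ln2$. $\square$

This ratio exceeds $2\log_2n$ at $n=255$, so [7, Theorem 3] does not hold for arbitrary reversible generators. The gap in its proof is in [7, Proposition 2], which reduces every spider to one with two legs. Its averaging argument omits the cost of the center, which a spider with many legs can share among them.

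## References

[1] Mohammad-Hadi Foroughmand-Araabi and Sama Goliaei. Small Maximum Likelihood on Fixed Cavender–Farris–Neyman Trees: An Approximation Scheme and Limits to Fully Polynomial Approximation. arXiv:2611.15784, 2026.

[2] Joseph Felsenstein. Evolutionary trees from DNA sequences: A maximum likelihood approach. *Journal of Molecular Evolution* 17:368–376, 1981.

[3] Isaac Elias and Tamir Tuller. Reconstruction of ancestral genomic sequences using likelihood. *Journal of Computational Biology* 14(2):216–237, 2007.

[4] Sébastien Roch. A short proof that phylogenetic tree reconstruction by maximum likelihood is hard. *IEEE/ACM Transactions on Computational Biology and Bioinformatics* 3(1):92–94, 2006.

[5] Benny Chor and Tamir Tuller. Finding a maximum likelihood tree is hard. *Journal of the ACM* 53(5):722–744, 2006.

[6] Louigi Addario-Berry, Benny Chor, Mike Hallett, Jens Lagergren, Alessandro Panconesi, and Todd Wareham. Ancestral maximum likelihood of evolutionary trees is hard. *Journal of Bioinformatics and Computational Biology* 2(2):257–271, 2004.

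[7] Mohammad-Hadi Foroughmand-Araabi, Sama Goliaei, and Kasra Alishahi. An Approximation Algorithm for Ancestral Maximum-Likelihood and Phylogeography Inference Problems under Time Reversible Markov Evolutionary Models. arXiv:2308.06561, 2023.

[8] Magnús M. Halldórsson. Approximations of weighted independent set and hereditary subset problems. *Journal of Graph Algorithms and Applications* 4(1):1–16, 2000.

[9] James Norris, Yuval Peres, and Alex Zhai. Surprise probabilities in Markov chains. arXiv:1408.0822, 2014.

[10] Irit Dinur. The PCP theorem by gap amplification. *Journal of the ACM* 54(3):12, 2007.

[11] Eli Ben-Sasson and Madhu Sudan. Short PCPs with polylog query complexity. *SIAM Journal on Computing* 38(2):551–607, 2008.

[12] Russell Impagliazzo, Ramamohan Paturi, and Francis Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63(4):512–530, 2001.

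[13] Piotr Berman and Marek Karpinski. On some tighter inapproximability results. In *ICALP 1999*, Lecture Notes in Computer Science 1644:200–209, 1999.

[14] Uriel Feige, Shafi Goldwasser, László Lovász, Shmuel Safra, and Mario Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM* 43(2):268–292, 1996.

[15] David Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3:103–128, 2007.
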